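\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb, amsmath, amsthm, enumerate, hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Sharp exponents for subspace orderings]{Sharp exponents and worst-case rates for subspace orderings in the method of alternating projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rate of convergence of alternating projections onto $N$ subspaces is bounded by a product of Friedrichs numbers which depends on how the subspaces are ordered. Darwin, Jha, Roy, Seifert, Steele and Stigant proved that the bound $r_G$ found by the Greedy Algorithm and the best bound $r_*$ satisfy $r_G\le r_*^{1/2}$. We determine the best possible exponent for every even $N\ge4$: it is $1/2+1/N$. We also replace $r_*$ by the smaller quantity $R_*$, the best actual rate that an ordering can guarantee given the Friedrichs numbers, and prove that $r_G\le R_*^{1/2+1/(2N)}$ for all $N\ge3$. Moreover, $R_*$ and $r_*$ agree up to an exponent $1+O(N^{-1/2})$, so approximation guarantees for the maximum Travelling Salesman Problem carry over to actual worst-case rates. Finally, no polynomial-time algorithm attains the exponent $120/121$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
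\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider $N\ge3$ closed subspaces $M_1,\dots,M_N$ of a Hilbert space, with orthogonal projections $P_1,\dots,P_N$ and intersection $M$. For an ordering $\sigma\in S_N$ put $T_\sigma=P_{\sigma(N)}\cdots P_{\sigma(1)}$. By Halperin's theorem \cite{Hal62} the powers of $T_\sigma$ converge strongly to the orthogonal projection $P_M$ onto $M$. We are concerned with choosing $\sigma$ so as to make the asymptotic rate
$$\rho_\sigma=\lim_{n\to\infty}\|T_\sigma^n-P_M\|^{1/n}$$
small. The available data are the \emph{Friedrichs numbers} $c_{k,\ell}=\|P_kP_\ell-P_{M_k\cap M_\ell}\|$, which form the \emph{Friedrichs matrix} $C$. Throughout, the subspaces are \emph{pairwise quasi-disjoint}, meaning that $M_k\cap M_\ell=M$ for $k\ne\ell$. Estimates of Kayalar and Weinert \cite{KaWe88} and Deutsch and Hundal \cite{DeHu97} then give
\begin{equation}\label{eq:prod}
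\rho_\sigma\le r_\sigma,\qquad\text{where}\quad r_\sigma=\prod_{k=1}^Nc_{\sigma(k),\sigma(k+1)}
\end{equation}
and positions are read modulo $N$. Let $r_*=\min_\sigma r_\sigma$. The following heuristic for minimising $r_\sigma$ goes back to \cite{KaWe88}.

\begin{quote}
\textsc{Greedy Algorithm:} For each $k$, build an ordering $\sigma_k$ by starting at $k$ and always moving to an unused index whose Friedrichs number with the current index is least. Return an ordering $\sigma_G$ for which $r_{\sigma_k}$ is least, and write $r_G=r_{\sigma_G}$.
\end{quote}

Our results hold however ties are broken. In particular they cover the version studied by Darwin, Jha, Roy, Seifert, Steele and Stigant \cite{Dar17}. Those authors characterised Friedrichs matrices, deduced that finding an optimal ordering is NP-hard, and proved in \cite[Theorem~4.1]{Dar17} that
\begin{equation}\label{eq:old}
r_*\le r_G\le r_*^{1/2}.
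\end{equation}
With the weights $-\log c_{k,\ell}$, minimising $r_\sigma$ is the maximum Travelling Salesman Problem (Max TSP). In that setting the ratio $1/2$ for greedy heuristics is due to Fisher, Nemhauser and Wolsey \cite{FNW79}. The best published polynomial-time ratio is $4/5$, obtained by Dudycz, Marcinkowski, Paluch and Rybicki \cite{DMPR17}.

Two questions remain. First, the examples in \cite{Dar17} show that $1/2$ is the right exponent in \eqref{eq:old} only as $N\to\infty$. What is the right exponent for a given $N$? Secondly, \eqref{eq:old} and the result of \cite{DMPR17} compare one upper estimate with another. They leave open the possibility that some ordering with a poor value of $r_\sigma$ is in fact guaranteed to converge much faster than $r_*$ suggests. To address this we define
$$R_\sigma=\sup\rho_\sigma,\qquad R_*=\min_{\sigma\in S_N}R_\sigma,$$
where the supremum runs over all pairwise quasi-disjoint collections, in real or complex Hilbert spaces, with Friedrichs matrix $C$. Thus $R_*$ is the best rate that any ordering can guarantee on the basis of $C$. By \eqref{eq:prod} we have $R_*\le r_*$, and the inequality can be strict.

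Our main result, Theorem~\ref{thm:main}, strengthens \eqref{eq:old} in both respects:
$$r_G\le r_*^{\frac12+\frac1N}\quad(N\text{ even}),\qquad\qquad r_G\le R_*^{\frac12+\frac1{2N}}\quad(N\ge3).$$
The first exponent is best possible for every even $N\ge4$. The second is best possible for $N=3$, and for larger $N$ its excess over $1/2$ is optimal up to a factor $2+o(1)$.

In Section~\ref{sec:rates} we give a formula for $R_\sigma$ and show that $r_*^{1+O(N^{-1/2})}\le R_*\le r_*$. In Section~\ref{sec:hard} we show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm attains the exponent $120/121$. The best earlier bound known to us is $2629/2634$, which holds under the weaker assumption $\mathrm P\ne\mathrm{NP}$. It follows from work of Liu, Spalding-Jamieson and Zheng \cite[Lemma~3.1]{LSZ26}, who improved on \cite{EnKa06, KaSc12}. The main result is proved in Section~\ref{sec:est}, independently of Section~\ref{sec:hard}.

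If $c_{k,\ell}=0$ for some $k\ne\ell$, then $r_G=r_*=R_*=0$ and our inequalities are trivial. We therefore assume that all off-diagonal entries of $C$ are positive.

\section{Friedrichs matrices and worst-case rates}\label{sec:rates}

We use the following result \cite[Theorem~2.1]{Dar17}: every symmetric matrix with zero diagonal and entries in $[0,1]$ is the Friedrichs matrix of closed subspaces with pairwise trivial intersections, over either scalar field. Our first step is to reduce the computation of $R_\sigma$ to a problem about $N$ vectors. Feshchenko \cite{Fe19} used a reduction of this kind for the norm of a single sweep, with a constraint on one joint Friedrichs number in place of the pairwise ones.

\begin{prp}\label{prp:Gram}
For every $\sigma\in S_N$,
\begin{equation}\label{eq:Gram}
R_\sigma=\max\prod_{k=1}^N|(x_{\sigma(k)},x_{\sigma(k+1)})|,
\end{equation}
where the maximum is over all unit vectors $x_1,\dots,x_N$ in a complex Hilbert space with $|(x_k,x_\ell)|\le c_{k,\ell}$ for $k\ne\ell$. If all entries of $C$ are at most $1/2$, then $R_\sigma=r_\sigma$.
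\end{prp}

\begin{proof}
We may take $\sigma$ to be the identity. The maximum exists because the admissible Gram matrices form a compact set.

Consider a collection with Friedrichs matrix $C$ and $\rho_\sigma>0$. After restricting to $M^\perp$ and complexifying if necessary, we have $c_{k,\ell}=\|P_kP_\ell\|$ for $k\neq\ell$, and $\rho_\sigma$ is the spectral radius of $T_\sigma$. Hence there are $\lambda$ with $|\lambda|=\rho_\sigma$ and a sequence of unit vectors $y$ along which $T_\sigma y-\lambda y\to0$. Let $y_k=P_k\cdots P_1y$ and $x_k=y_k/\|y_k\|\in M_k$. These vectors are admissible in \eqref{eq:Gram}, and
$$(y,x_1)=\|y_1\|,\qquad (x_k,x_{k+1})=\|y_{k+1}\|/\|y_k\|,\quad 1\le k<N.$$
Since $x_N-\lambda y/|\lambda|\to0$, the product in \eqref{eq:Gram} tends to $\lim\|y_N\|=\rho_\sigma$. So $R_\sigma$ is at most the maximum.

Conversely, take admissible vectors $x_k$, a number $\varepsilon\in(0,1)$ and orthonormal vectors $e_k$ in another space. The vectors $x_k'=(1-\varepsilon)^{1/2}x_k\oplus\varepsilon^{1/2}e_k$ span distinct lines whose Friedrichs numbers are at most $c_{k,\ell}$. For these lines $x_N'$ is an eigenvector of $T_\sigma$, and the eigenvalue has modulus $(1-\varepsilon)^N\prod_k|(x_k,x_{k+1})|$. Now form the orthogonal direct sum with a collection given by \cite[Theorem~2.1]{Dar17}. The resulting subspaces have pairwise trivial intersections and Friedrichs matrix exactly $C$, and the eigenvalue persists. Letting $\varepsilon\to0$ proves \eqref{eq:Gram}.

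For the last claim, take the matrix with unit diagonal, entries $c_{k,k+1}$ in the cyclically adjacent positions and zeros elsewhere. It is diagonally dominant, and hence an admissible Gram matrix.
\end{proof}

It is convenient to pass to logarithms. A \emph{weight function} $w$ assigns a non-negative number to each edge of the complete graph on $\{1,\dots,N\}$. We regard orderings as tours, and write $w(F)$ for the total weight of a tour or other set $F$ of edges. Let $W_*$ be the largest weight of a tour, and let
$$D_\sigma(w)=\inf\sum_{k=1}^N\|p_{\sigma(k)}-p_{\sigma(k+1)}\|^2.$$
Here the infimum is over all points $p_1,\dots,p_N$ of a real Hilbert space with $\|p_k-p_\ell\|^2\ge w(k,\ell)$ for $k\ne\ell$. The functional $D_\sigma$ is monotone and positively homogeneous. Orthogonal direct sums show that it is subadditive.

\begin{lem}\label{lem:D}
Let $\sigma\in S_N$ and let $w$ be a weight function.
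\begin{enumerate}[(a)]
\item If $w(k,\ell)=-\log c_{k,\ell}$ for $k\ne\ell$, then $R_\sigma\ge\exp(-D_\sigma(w))$.
\item If $y_1,\dots,y_N\ge0$ and $y_k+y_\ell\ge w(k,\ell)$ for $k\ne\ell$, then $D_\sigma(w)\le2\sum_ky_k$.
\item We have $D_\sigma(w)\le\frac N{N-1}\sum_{k<\ell}w(k,\ell)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), the matrix with entries $\exp(-\|p_k-p_\ell\|^2)$ is positive semidefinite \cite{Sch38}, and so is an admissible Gram matrix in \eqref{eq:Gram}. For (b), take $p_k=y_k^{1/2}e_k$ with $e_1,\dots,e_N$ orthonormal.

For (c), by subadditivity we may assume that one edge has weight $1$ and all others have weight $0$. Its ends divide the tour $\sigma$ into arcs with $j$ and $N-j$ edges. Place the ends at $0$ and $1$ on the real line, and space each arc evenly between them. The resulting sum is $1/j+1/(N-j)\le N/(N-1)$.
\end{proof}

The estimate \eqref{eq:prod} can be far from sharp for an individual ordering. The next result shows that its optimal value is nevertheless almost the optimal worst-case rate.

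\begin{thm}\label{thm:rates}
Let $N\ge3$ and $\kappa_N=(\sqrt N+\sqrt2)/(\sqrt N-\sqrt2)$. Then
$$r_*^{\kappa_N}\le R_*\le r_*.$$
\end{thm}

\begin{proof}
Let $w=-\log c$, so that $r_*=e^{-W_*}$. By Lemma~\ref{lem:D}(a) it suffices to prove $D_\sigma(w)\le\kappa_NW_*$ for every $\sigma$. Let $K=\lceil\sqrt{N/2}\rceil$, and let $J$ be a set of $K-1$ vertices which are cyclically consecutive in $\sigma$. Let $w_J$ agree with $w$ on edges disjoint from $J$ and vanish on the others. List the vertices outside $J$ as $v_1,\dots,v_m$, in the order in which they follow $J$ along the tour, and define
$$s_1=0,\qquad s_j=\max_{i<j}\big(s_i+w(v_i,v_j)\big),\quad 2\le j\le m.$$
The sequence $(s_j)$ is non-decreasing. Moreover $s_m$ is the weight of a path, and every path extends to a tour, so $s_m\le W_*$.

Let $p_{v_j}\in L^2(\mathbb R)$ be the indicator function of $[0,s_j]$. For $i<j$ we have $\|p_{v_i}-p_{v_j}\|^2=s_j-s_i\ge w(v_i,v_j)$. Place the points of $J$ so that they divide the segment from $p_{v_m}$ to $p_{v_1}$ into $K$ equal steps. This gives
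$$D_\sigma(w_J)\le s_m+s_m/K\le(1+1/K)W_*.$$
There are $N$ choices of $J$, and a given edge meets at most $2(K-1)$ of them. Hence $(N-2K+2)w\le\sum_Jw_J$, and
$$D_\sigma(w)\le\frac{N(1+1/K)}{N-2(K-1)}\,W_*\le\frac{1+\sqrt{2/N}}{1-\sqrt{2/N}}\,W_*=\kappa_NW_*.\qedhere$$
\end{proof}

Any algorithm which guarantees $r_\sigma\le r_*^\alpha$ therefore also guarantees $R_\sigma\le R_*^{\alpha/\kappa_N}$. By \cite[Theorem~1]{DMPR17}, a tour of weight at least $4W_*/5$ can be found in $O(N^3)$ steps, so we obtain the following.

\begin{cor}\label{cor:45}
Given the weights $-\log c_{k,\ell}$, one can find in $O(N^3)$ steps an ordering $\sigma$ with $R_\sigma\le R_*^{4/(5\kappa_N)}$.
\end{cor}

\begin{ex}\label{ex:one}
Let $c_{1,2}=\cos\varphi$ with $0<\varphi<\pi/2$, and let all other Friedrichs numbers between distinct subspaces equal $1$. Then $r_G=r_*=\cos\varphi$. The angle $\arccos|(x,y)|$ is a metric on lines. Hence in \eqref{eq:Gram}, for the identity ordering, the angle between $x_1$ and $x_2$ is at least $\varphi$, and so is the sum of the other $N-1$ consecutive angles. Since $\log\cos$ is concave and decreasing,
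$$R_*\le\cos\varphi\,\cos^{N-1}\!\Big(\frac{\varphi}{N-1}\Big)<r_*.$$
Letting $\varphi\to0$ shows that $\kappa_N$ cannot be replaced by a number less than $N/(N-1)$ in Theorem~\ref{thm:rates}.
\end{ex}

\section{Hardness of finding near-optimal orderings}\label{sec:hard}

We now give a quantitative form of the hardness result in \cite{Dar17}. We start from H{\aa}stad's theorem \cite{Has01} on systems of linear equations modulo $2$ with three distinct variables in each equation. It states that for every $\delta>0$ it is NP-hard to distinguish the following two cases:
\begin{enumerate}[(i)]
\item some assignment violates at most a fraction $\delta$ of the equations;
\item every assignment violates at least a fraction $1/2-\delta$ of them.
\end{enumerate}
Gadgets with two preferred traversals are standard in such reductions \cite{EnKa06, KaSc12}. Distributing occurrences at random among copies of a variable, and then applying a union bound, is an idea of Trevisan \cite{Tre01}.

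\begin{thm}\label{thm:hard}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomised polynomial-time algorithm finds, with probability at least $2/3$ for every rational Friedrichs matrix, an ordering with $r_\sigma\le r_*^{120/121}$. The same is true of the requirement $R_\sigma\le R_*^{120/121}$.
\end{thm}

\begin{proof}
Fix a small $\delta>0$ and a system of $m_0$ equations in $n_0\le3m_0$ variables. Each equation can be written in four ways as $\ell_1+\ell_2+\ell_3=0$, where each $\ell_i$ is a positive literal $x$ or a negative literal $1+x$. Take $m_0$ copies of each of these forms, giving $m=4m_0^2$ equations. Each variable $x$ now has $q_x$ positive and $q_x$ negative occurrences, where $q_x\le m$ is even and $\sum_xq_x=3m/2$. Note that $n_0\log m=o(m)$.

\emph{The weight function.} A \emph{ladder} has vertices $a_1,a_2,a_3,b_1,b_2,b_3$. Its edges $a_1b_1$ and $a_3b_3$ have weight $4$, and its edges $a_1a_2$, $a_2a_3$, $b_1b_2$, $b_2b_3$, $a_2b_2$ have weight $2$. We call $a_1,a_3,b_1,b_3$ \emph{terminals}. The two \emph{states} of the ladder are the paths
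$$a_1b_1b_2a_2a_3b_3\quad\text{(state 1)},\qquad b_1a_1a_2b_2b_3a_3\quad\text{(state 0)},$$
each of weight $14$. The two ends of the path are the \emph{active} terminals of the state.

For each variable $x$ arrange $q_x$ ladders in a cycle. Join consecutive ladders by \emph{links} of weight $2$, alternately between their vertices $a_1$ and between their vertices $a_3$. Assign their vertices $b_3$ to the positive occurrences of $x$, and their vertices $b_1$ to the negative ones, by uniformly random bijections, all chosen independently. For each equation, join its three vertices by a \emph{triangle} of edges of weight $2$. All other edges have weight $0$. There are $3m/2$ ladders and $N=9m$ vertices, and every terminal belongs to exactly one link or triangle.

Given a choice $s$ of states for all ladders, call a link or triangle \emph{violated} if it contains an odd number of active terminals. Let $u(s)$ be the number of violated links and triangles. We claim that
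\begin{equation}\label{eq:decode}
W_*\le24m-\min_su(s).
\end{equation}
Fix a tour, and let $d(v)$ be the number of its link and triangle edges at the terminal $v$. Define the \emph{value} of a ladder as the weight of the tour inside it plus the sum of $d(v)$ over its terminals. The values add up to the weight of the tour. Each value is the sum of the six degrees in the positive-weight part of the tour, plus $2$ for each edge of weight $4$ used. It is therefore at most $16$.

Given a state, call a terminal $v$ \emph{wrong} if it is active with $d(v)$ even, or inactive with $d(v)$ odd. Each terminal is wrong in exactly one of the two states. We check that every ladder has a state with at most $16$ minus its value wrong terminals.
\begin{itemize}
\item If the value is $16$, all six degrees are $2$ and both edges of weight $4$ are used. The tour contains no $6$-cycle, so it uses $a_2b_2$. It contains no $4$-cycle, so inside the ladder it is one of the two states. No terminal is wrong in that state.
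\item If the value is $15$, then $\sum_v d(v)$ is odd. Each state then has an odd number of wrong terminals, so one state has exactly one.
\item If the value is at most $14$, choose a state with at most two wrong terminals.
\end{itemize}
The sum of $d(v)$ over a link or triangle is even, so each violated one contains a wrong terminal. Summing over the ladders gives \eqref{eq:decode}.

\emph{Case (i).} Put the ladders of each variable in the state given by a good assignment. Take their paths, all links with two active ends, and one edge between active terminals in each triangle which has one. We choose this last edge by a fixed rule depending only on the occurrences. The resulting graph has maximum degree $2$ and weight at least $(24-\delta)m$, since each violated triangle leaves just one active terminal unused.

We estimate the number of cycles in this graph. The triangle edges form a fixed matching on the true occurrences. The linked pairs of ladders induce a uniformly random perfect matching on the true occurrences of each variable, independently for different variables. Reveal these random matchings one pair at a time. When $2j$ occurrences of the current variable remain, the next pair closes a cycle with probability at most $1/(2j-1)$. The expected number of cycles is thus at most $n_0(1+\log m)=o(m)$. Deleting an edge from each cycle and completing to a tour, we find that with probability $1-o(1)$,
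\begin{equation}\label{eq:yes}
W_*\ge(24-2\delta)m.
\end{equation}

\emph{Case (ii).} Let $z=1/12$. Fix $s$, and let $p_x$ be the proportion of ladders of $x$ in state $1$. The pattern of active positive occurrences of $x$ is distributed like $q_x$ independent Bernoulli variables of mean $p_x$, conditioned to have sum $p_xq_x$. This sum is a most likely one, so the conditioning event has probability at least $1/(q_x+1)$. The same holds for the negative occurrences, with $1-p_x$ in place of $p_x$.

Without the conditioning, the triangles are violated independently. Each is violated with the same probability as its equation is under a random assignment with independent values and $\mathbb P(x=1)=p_x$. By (ii) these probabilities have average at least $1/2-\delta$. If $t(s)$ is the number of violated triangles, the inequality of arithmetic and geometric means gives
$$\mathbb E\,z^{t(s)}\le(m+1)^{2n_0}\Big(\frac{1+z}2+\delta\Big)^m.$$
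A link is violated exactly when its two ladders have different states. So $s$ is determined by its set of violated links and the state of one ladder for each variable, and therefore
$$\mathbb E\sum_sz^{u(s)}\le2^{n_0}(1+z)^{3m/2}(m+1)^{2n_0}\Big(\frac{1+z}2+\delta\Big)^m.$$
Now
$$0.1984\,\log12<0.49301<0.49304<\log2-\tfrac52\log\tfrac{13}{12},$$
so $z^{-0.1984}(1+z)^{5/2}/2<1$. For small $\delta$, Markov's inequality shows that $\min_su(s)>0.1984\,m$ with probability $1-o(1)$. By \eqref{eq:decode} we then have
\begin{equation}\label{eq:no}
W_*\le23.8016\,m.
\end{equation}

Finally, let $c_{k,\ell}=2^{-1-Lw(k,\ell)}$ for $k\ne\ell$, where $L$ is a fixed positive integer. Then $-\log_2r_\sigma=9m+Lw(\sigma)$, and $R_\sigma=r_\sigma$ by Proposition~\ref{prp:Gram}. Since $23.8016<24\cdot120/121$, for small $\delta$ and large $L$ we have
$$\tfrac{120}{121}\big(9+L(24-2\delta)\big)>9+23.8016\,L.$$
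An algorithm as in the statement would thus distinguish \eqref{eq:yes} from \eqref{eq:no}. It would therefore distinguish (i) from (ii) with bounded error.
\end{proof}

\begin{rem}
Under the same assumption, \eqref{eq:yes} and \eqref{eq:no} rule out a polynomial-time $120/121$-approximation for Max TSP with weights in $\{0,1,2\}$.
\end{rem}

\section{Sharp estimates for the Greedy Algorithm}\label{sec:est}

We come to the main result.

\begin{thm}\label{thm:main}
For every $N\ge3$ and every $N\times N$ Friedrichs matrix,
\begin{equation}\label{eq:all}
R_*\le R_{\sigma_G}\le r_G\le R_*^{\frac12+\frac1{2N}}.
\end{equation}
If $N$ is even, then also
\begin{equation}\label{eq:even}
r_G\le r_*^{\frac12+\frac1N},
\end{equation}
and this exponent is best possible for every even $N\ge4$.
\end{thm}

Given a weight function $w$, call a tour \emph{greedy} if it always moves along a heaviest edge to an unused vertex. For each $k$ fix a greedy tour $\sigma_k$ starting at $k$. Let $g_k(v)$ be the weight of the edge by which $\sigma_k$ leaves $v$, so that $w(\sigma_k)=\sum_vg_k(v)$. Then
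\begin{equation}\label{eq:cover}
g_k(u)\ge w(u,v)\qquad\text{whenever $u$ precedes $v$ in $\sigma_k$.}
\end{equation}
This is the observation behind \eqref{eq:old}, and it shows that every greedy tour weighs at least as much as every matching. The key new fact is that trying all starting points gains a whole further edge.

\begin{prp}\label{prp:edge}
Let $F$ be a matching and let $f$ be an edge not in $F$. Then there exists $k$ such that
$$w(\sigma_k)\ge w(F)+w(f).$$
\end{prp}

\begin{proof}
If $v$ is matched by $F$, let $\bar v$ be its partner and put $\mu(v)=w(v,\bar v)$. Otherwise put $\mu(v)=0$. Let $\pi(k)$ be the second vertex of $\sigma_k$, so that the edge from $k$ to $\pi(k)$ is a heaviest edge at $k$. For $t>0$ let
$$A_k(t)=\{v:g_k(v)\ge t\},$$
and let $n(t)$ be the number of edges of $F$ of weight at least $t$. By \eqref{eq:cover} the set $A_k(t)$ meets every edge of weight at least $t$, so $|A_k(t)|\ge n(t)$. Call $(k,t)$ \emph{tight} if equality holds. In that case $A_k(t)$ consists of exactly one end of each edge of $F$ of weight at least $t$, and of nothing else. Since
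$$w(\sigma_k)-w(F)=\int_0^\infty\big(|A_k(t)|-n(t)\big)\,dt,$$
it suffices to find one $k$ such that $(k,t)$ is tight for no $t\in(0,w(f)]$.

Starting from an end $h_0$ of $f$, define
$$x_i=\bar h_i,\qquad h_{i+1}=\pi(x_i),$$
and stop if some $h_i$ is unmatched. Let $\tau(h_0)=\min_i\mu(h_i)$, which is $0$ if the sequence stops. We claim that
\begin{equation}\label{eq:chain}
\text{$(k,t)$ tight and $h_i\in A_k(t)$}\quad\Longrightarrow\quad\mu(h_i)\ge t\ \text{ and }\ h_{i+1}\in A_k(t).
\end{equation}
Indeed, tightness gives $\mu(h_i)\ge t$ and $x_i\notin A_k(t)$. Also $w(x_i,h_{i+1})\ge\mu(h_i)\ge t$, so $A_k(t)$ must contain $h_{i+1}$.

Choose $h_0$ to be an end of $f$ with the larger value of $\tau(h_0)$, and call this value $\tau$. Suppose that $\tau<t\le w(f)$. Every set $A_k(t)$ contains an end $h$ of $f$. If $(k,t)$ were tight, repeated use of \eqref{eq:chain} would give $\tau(h)\ge t>\tau$, which is impossible. So no $(k,t)$ is tight in this range, and we are done if $\tau=0$.

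If $\tau>0$, the sequence $(h_i)$ is infinite and hence eventually periodic. Let $j$ be the least index such that $h_{j+p}=h_j$ for some $p\ge1$, and let $k=x_j$. Suppose that $(k,t)$ is tight for some $t$ with $0<t\le\min\{\tau,w(f)\}$. We have $k\in A_k(t)$, because $g_k(k)\ge\mu(h_j)\ge t$. Next we find a vertex $v\notin\{k,h_{j+1}\}$ with $w(h_{j+1},v)\ge t$.
\begin{itemize}
\item If $h_{j+1}\ne h_j$, take $v=x_{j+1}$.
\item If $h_{j+1}=h_j$ and $j\ge1$, take $v=x_{j-1}$. This differs from $k$ by minimality of $j$, and $w(h_j,x_{j-1})\ge\mu(h_{j-1})\ge t$.
\item If $h_{j+1}=h_j$ and $j=0$, take the other end of $f$. This differs from $k=\bar h_0$ because $f\notin F$.
\end{itemize}
Since $h_{j+1}$ is the second vertex of $\sigma_k$, it precedes $v$. Hence $h_{j+1}\in A_k(t)$ by \eqref{eq:cover}. Repeated use of \eqref{eq:chain} now gives $h_j=h_{j+p}\in A_k(t)$. Thus $A_k(t)$ contains both $h_j$ and its partner $k$, contradicting tightness. So this $k$ has the required property.
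\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w=-\log c$, let $\sigma_1,\dots,\sigma_N$ be the tours built by the Greedy Algorithm, and put $W_G=\max_kw(\sigma_k)=-\log r_G$.

Suppose first that $N$ is even. An optimal tour is a disjoint union of two perfect matchings $F_1$ and $F_2$, each with $N/2$ edges. Apply Proposition~\ref{prp:edge} to each of them together with a heaviest edge of the other. This gives
$$W_G\ge w(F_1)+\frac2Nw(F_2),\qquad W_G\ge w(F_2)+\frac2Nw(F_1).$$
Averaging yields $W_G\ge(1/2+1/N)W_*$, which is \eqref{eq:even}. Sharpness is shown in Example~\ref{ex:sharp} below.

Now let $N\ge3$ be arbitrary. Only the last inequality in \eqref{eq:all} needs proof. Let $\theta$ be the largest number such that two distinct edges with a common end both have weight at least $\theta$. Write
$$w=w'+w'',\qquad w'=\min\{w,\theta\}.$$
Both $w'$ and $w''$ are non-decreasing functions of $w$, so the tours $\sigma_k$ are greedy for both. The function $w''$ is supported on a matching. Hence \eqref{eq:cover} gives $w''(\sigma_k)\ge\sum_{i<j}w''(i,j)$, and by Lemma~\ref{lem:D}(c),
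\begin{equation}\label{eq:upper}
D_\sigma(w'')\le\frac N{N-1}\,w''(\sigma_k)\le\frac{2N}{N+1}\,w''(\sigma_k)
\end{equation}
for all $\sigma$ and $k$. The second inequality uses $N\ge3$.

Let $\Phi$ be the maximum $w'$-weight of a fractional matching. Then $\Phi\le N\theta/2$. By linear programming duality, $\Phi$ is the least value of $\sum_ky_k$ in Lemma~\ref{lem:D}(b) for $w'$, so $D_\sigma(w')\le2\Phi$ for all $\sigma$. By Balinski's theorem \cite{Bal65}, the maximum is attained by a vertex-disjoint union of a matching $F_0$, with coefficients $1$, and odd cycles, with coefficients $1/2$. For each such cycle $Z$, let $\beta(Z)$ be the largest $w'$-weight of a matching in $Z$ which misses exactly one vertex of $Z$. Put
$$\Gamma=\sum_Z\big(\tfrac12w'(Z)-\beta(Z)\big).$$

We bound $w'(\sigma_k)$ from below in two ways. First, $F_0$ and the matchings which attain the values $\beta(Z)$ together form a matching $F$ with $w'(F)=\Phi-\Gamma$. Two edges with a common end have $w'$-weight $\theta$, and at least one of them is not in $F$. By Proposition~\ref{prp:edge} there exists $k$ with
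\begin{equation}\label{eq:minus}
w'(\sigma_k)\ge\Phi-\Gamma+\theta.
\end{equation}

Secondly, for this $k$ let $v$ be the first vertex of a cycle $Z$ to be visited by $\sigma_k$, and let $v^+$ be a neighbour of $v$ on $Z$. The edge set of $Z$ is the disjoint union of the edge $vv^+$, the matching missing only $v$, and the matching missing only $v^+$. Charge each edge in the first two of these parts to whichever of its ends is visited first. No vertex is charged twice. By \eqref{eq:cover}, the edges by which $\sigma_k$ leaves the vertices of $Z$ therefore have total $w'$-weight at least $w'(Z)-\beta(Z)$. Summing over the cycles, and treating $F_0$ in the same way, we obtain
\begin{equation}\label{eq:plus}
w'(\sigma_k)\ge\Phi+\Gamma.
\end{equation}

The average of \eqref{eq:minus} and \eqref{eq:plus} gives
$$w'(\sigma_k)\ge\Phi+\frac\theta2\ge\Big(1+\frac1N\Big)\Phi.$$
Combining this with \eqref{eq:upper}, we find for every $\sigma\in S_N$ that
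$$D_\sigma(w)\le2\Phi+D_\sigma(w'')\le\frac{2N}{N+1}\big(w'(\sigma_k)+w''(\sigma_k)\big)\le\frac{2N}{N+1}W_G.$$
By Lemma~\ref{lem:D}(a) it follows that $R_*\ge r_G^{2N/(N+1)}$, as required.
\end{proof}

The following example is a variant of the one in \cite[Section~4]{Dar17}.

\begin{ex}\label{ex:sharp}
Let $N\ge4$, $n=\lfloor N/2\rfloor$ and $\eta>0$. Split the vertices into a set $A$ of size $n$ and its complement $B$. Give weight $1+\eta$ to edges within $A$, weight $1$ to edges between $A$ and $B$, and weight $0$ to edges within $B$. A tour which alternates between $A$ and $B$ for as long as possible shows that $W_*\ge2n$. Every greedy tour, wherever it starts and however ties are broken, visits the vertices of $A$ consecutively. Its weight is therefore $(n-1)(1+\eta)+2$.

Let $c_{k,\ell}=2^{-1-Lw(k,\ell)}$ for $k\ne\ell$, where $L>0$. Then $R_\sigma=r_\sigma$ for all $\sigma$ by Proposition~\ref{prp:Gram}, and
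$$\frac{\log r_G}{\log r_*}\le\frac{N+L\big(n+1+(n-1)\eta\big)}{N+2nL}.$$
As $L\to\infty$ and $\eta\to0$ the right-hand side tends to $1/2+1/(2n)$. Hence neither $r_G\le r_*^\alpha$ nor $R_{\sigma_G}\le R_*^\alpha$ holds in general if
$$\alpha>\frac12+\frac1{2\lfloor N/2\rfloor}.$$
For even $N$ this shows that \eqref{eq:even} is sharp.
\end{ex}

\begin{rem}
For $N=3$, Example~\ref{ex:one} shows that the exponent $2/3$ in \eqref{eq:all} is best possible. For $N\ge4$ the best exponent in \eqref{eq:all} lies between $1/2+1/(2N)$ and $1/2+1/(2\lfloor N/2\rfloor)$. The same is true of the best exponent relative to $r_*$ when $N\ge5$ is odd. We have not determined the exact values in these cases.
\end{rem}

\end{document}
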